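\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,xspace}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DAGGER}{\textsc{DAgger}\xspace}
\newcommand{\aggrevate}{\textsc{AggreVaTe}\xspace}
\newcommand{\eclass}{\epsilon_{\mathrm{class}}}
\newcommand{\eregret}{\epsilon_{\mathrm{regret}}}

\title{A Short Proof of the \aggrevate Guarantee\\
via a Multiplicative Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ross and Bagnell showed that imitation learning with an expert's cost-to-go
reduces to no-regret online learning, even if the expert shares control while
the data are gathered. Most of their proof goes into estimating the shift in
the state distribution that this sharing causes. We prove their theorem in
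full without that estimate and without auxiliary lemmas. The classification
regret accumulated along a trajectory is non-negative, so the trajectories on
which the expert intervened can simply be dropped. The resulting inequality is
multiplicative and needs no bound on the cost-to-go. It also gives a smaller
remainder term, whose constant we show to be optimal.
\end{abstract}

\section{Introduction}

A policy trained to imitate an expert must eventually act in the states that
its own mistakes produce. Interactive methods such as SEARN \cite{Daume09} and
\DAGGER \cite{Ross11} prepare for this by handing control gradually from the
expert to the learner during training. \aggrevate, due to Ross and Bagnell
\cite{Ross14}, does the same and scores each action by the expert's
cost-to-go. Its main guarantee \cite[Theorem 2.1]{Ross14} bounds the learner's
excess cost by the horizon times a cost-sensitive classification regret, plus
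a remainder that pays for the handover.

To see why there is a remainder, picture a robot that walks down a long
corridor and collides with something at the far end. If a supervisor takes
over now and then and steers it out of the corridor, the training data will
seldom show the collision. The policy looks better in training than it is.

The proof in \cite{Ross14} controls this effect with three lemmas: the
performance difference lemma \cite{Kakade02}, a bound on the $L_1$ distance
between the state distributions with and without the expert, and a bound on
the change in an expectation in terms of that distance. Choudhury et al.\
\cite[Appendix C]{Choudhury17} take the same route. Shorter derivations, such
as those in \cite[Section 3]{Cheng18} and \cite[Section 2]{Li22}, let the
learner gather the data alone, and so cover only the case without a handover.

We observe that no distance has to be measured. If the expert stays out of a
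training run with probability $w$, then training reveals at least a fraction
$w$ of the learner's excess cost. Averaging this statement over the iterations
proves the theorem.

\section{Imitation Learning under Shared Control}

\subsection{Preliminaries}

We keep the setting of \cite{Ross14}: a Markov Decision Process with horizon
$T$, a fixed initial distribution, and costs $C(s,a)\in[0,1]$. Policies may be
randomized and may depend on time. We write $\E_\pi$ for expectation over a
trajectory $s_1,a_1,s_2,\dots$ of $\pi$, and
$J(\pi)=\E_\pi\sum_{t=1}^T C(s_t,a_t)$.

The expert $\pi^*$ is any policy. It need not be optimal or belong to the
learner's class $\Pi$. Its cost-to-go with $k$ steps left is given by
$V^*_0=0$ and
\[
Q^*_k(s,a)=C(s,a)+\E\bigl[V^*_{k-1}(s')\mid s,a\bigr],
\qquad V^*_k(s)=Q^*_k(s,\pi^*),
\]
where $s'$ is the next state and $Q^*_k(s,\pi)$ averages over the action of
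$\pi$. Thus $J(\pi^*)=\E\,V^*_T(s_1)$. Let $Q^*_{\max}$ be an upper bound on
$Q^*$. We put $H_n=\sum_{t=1}^n 1/t$, with $H_0=0$, and use $0^0=1$. A minimum
that is not attained is read as an infimum.

\subsection{Algorithm: \aggrevate}

In iteration $i=1,\dots,N$ the learner holds a policy $\hat\pi_i\in\Pi$ and
gathers data with
\[
\pi_i=\beta_i\pi^*+(1-\beta_i)\hat\pi_i .
\]
That is, at every step an independent coin gives control to the expert with
probability $\beta_i$. At a uniformly random time the algorithm tries an
action and records the expert's cost-to-go. With unlimited samples this yields
the loss
\[
\ell_i(\pi)=\frac1T\,\E_{\pi_i}\sum_{t=1}^T Q^*_{T-t+1}(s_t,\pi),
\]
which an online learner uses to choose $\hat\pi_{i+1}$. Let $\hat\pi$ be the
best of $\hat\pi_1,\dots,\hat\pi_N$. Let $\overline\pi$ draw one of them
uniformly and follow it for the whole trajectory, so that
$J(\hat\pi)\le J(\overline\pi)=\frac1N\sum_i J(\hat\pi_i)$.

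\subsection{Analysis}

Let $\ell_i^{\min}=\frac1T\E_{\pi_i}\sum_t\min_a Q^*_{T-t+1}(s_t,a)$. The two
error terms of \cite{Ross14} are
\[
\eclass=\min_{\pi\in\Pi}\frac1N\sum_{i=1}^N
   \bigl[\ell_i(\pi)-\ell_i^{\min}\bigr],
\qquad
\eregret=\frac1N\sum_{i=1}^N\ell_i(\hat\pi_i)
   -\min_{\pi\in\Pi}\frac1N\sum_{i=1}^N\ell_i(\pi).
\]
The minimum over $\Pi$ cancels in their sum:
\begin{equation}\label{eq:avg}
\eclass+\eregret=\frac1N\sum_{i=1}^N r_i,
\qquad\text{where } r_i=\ell_i(\hat\pi_i)-\ell_i^{\min}\ge0 .
\end{equation}
Write $\Delta_i=J(\hat\pi_i)-J(\pi^*)$ for the excess cost in iteration $i$,
and $\Delta_{\max}=\max\{0,\Delta_1,\dots,\Delta_N\}$. As in \cite{Ross14}, we
assume $\beta_i\le(1-\alpha)^{i-1}$ for some $\alpha\in(0,1]$. The following
holds for every realized sequence of policies, however it was chosen.

\begin{theorem}\label{thm:main}
For every $N\ge1$,
\[
J(\hat\pi)\le J(\overline\pi)\le
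J(\pi^*)+T[\eclass+\eregret]+\frac{\Delta_{\max}H_{T-1}}{\alpha N}.
\]
In particular, if the online learner has no regret, meaning
$\limsup_N\eregret\le0$, then\footnote{We keep $\eclass$ inside the limit
because it depends on $N$.}
\[
\limsup_{N\to\infty}\,\bigl[J(\overline\pi)-T\eclass\bigr]\le J(\pi^*).
\]
\end{theorem}

Theorem 2.1 of \cite{Ross14} is this statement with the remainder
$O(Q^*_{\max}T\log T/(\alpha N))$, and ours is at most that. Indeed,
$0\le C\le Q^*$ gives $\Delta_{\max}\le T\min(1,Q^*_{\max})$, and summing
$1/t\le\log_2(1+1/t)$ gives $H_{T-1}\le\log_2T$. When $Q^*_{\max}$ is of order
$T$, the remainder improves by a factor of order $T$.

The Appendix contains the complete proof. It rests on the inequality
\begin{equation}\label{eq:key}
w_i\,\Delta_i\le T r_i,\qquad\text{where } w_i=(1-\beta_i)^{T-1}
\end{equation}
is the probability that a training run reaches time $T$ without calling the
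expert. In words, iteration $i$ counts as a fraction $w_i$ of an unassisted
iteration. The missing fractions add up to at most $H_{T-1}/\alpha$
iterations, and each missing iteration costs at most $\Delta_{\max}$. For the
best policy, the same accounting removes the additive remainder altogether.

\begin{corollary}\label{cor:mult}
If $N>H_{T-1}/\alpha$, then
\[
J(\hat\pi)\le J(\pi^*)+\frac{T[\eclass+\eregret]}{1-H_{T-1}/(\alpha N)}.
\]
\end{corollary}

\subsection{Discussion}

\paragraph{Comparison to the original proof:}
Ross and Bagnell transfer the advantage $Q^*-V^*$ from the learner's state
distribution to that of $\pi_i$, and replace $V^*$ by $\min_aQ^*$ only at the
end. The advantage can have either sign, so the transfer needs its range, a
distance between the two distributions, and a lemma combining these. The
errors are then summed by splitting the iterations where $\beta_i$ falls to
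$1/T$. We make the replacement first. The quantity to be transferred is then
non-negative, and the transfer is just
$\E[G]\ge\Pr(B)\,\E[G\mid B]$ for $G\ge0$. Both $L_1$ lemmas disappear, and
$Q^*_{\max}$ never enters the proof. Keeping $w_i$ exact also lets us sum over
the iterations with no case split.

\paragraph{Ideas from earlier work:}
The telescoping sum in our proof is the usual argument for the performance
difference lemma of Kakade and Langford \cite{Kakade02}; we write it out.
Conditioning on the absence of expert calls appears in the analysis of SEARN
\cite{Daume09}, and is the first step towards the $L_1$ bound in
\cite{Ross11,Ross14}. Transferring a non-negative quantity through a bound on
the ratio of two distributions is the device behind the multiplicative
guarantees for policy search in \cite{Kakade02,Bagnell03}. Finally, for the
exact geometric schedule, $\sum_{i\ge1}(1-w_i)$ is the expected maximum of
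$T-1$ independent geometric variables, and estimates of it by harmonic numbers
are well known \cite{Eisenberg08}. Our contribution is to combine these ideas
in \eqref{eq:key} and to see that it suffices.

\section{Optimality of the Remainder via a Corridor}

A shorter proof might be expected to lose something. The corridor from the
introduction shows that this one does not.

Fix $1\le L<T$. The states are $1,\dots,T$ and an absorbing exit, and every
trajectory starts in state $1$. The action \emph{go} moves from $j$ to $j+1$,
or from $T$ to the exit. The action \emph{leave} moves straight to the exit.
Choosing \emph{go} in one of the states $L+1,\dots,T$ costs $1$, and
everything else is free. The expert always leaves, and the only policy in
$\Pi$ always goes. Every online learner therefore has $\eregret=0$.

\subsection{Analysis}

\begin{theorem}\label{thm:lower}
In the corridor, $Q^*$ is bounded by $1$ and $\Delta_{\max}=T-L$. If $L=T-1$,
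then \eqref{eq:key} is an equality for every $\beta_i$. For any $L$, if
$\beta_i=(1-\alpha)^{i-1}$ with $0<\alpha<1$, then for all sufficiently large
$N$,
\[
J(\overline\pi)\ge J(\pi^*)+T[\eclass+\eregret]
+(1-\alpha)\frac{\Delta_{\max}H_L}{\alpha N}.
\]
\end{theorem}

The calculation is in the Appendix. With $L=T-1$, the remainder of
Theorem~\ref{thm:main} is attained up to the factor $1-\alpha$, so its
constant $1$ cannot be replaced by a smaller absolute constant. With
$L=\lfloor T/2\rfloor$ and $\alpha\le1/2$, a remainder of order
$T\log T/(\alpha N)$ is necessary even when $Q^*_{\max}=1$.

\section{Discussion and Future Work}

\paragraph{Contribution.}
The full \aggrevate guarantee, with an arbitrary expert and shared control,
needs only one conditioning and one elementary sum beyond the case in which
the learner acts alone. The argument also identifies the price of shared
control: at most $H_{T-1}/\alpha$ wasted iterations, and in the worst case
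nearly that many when $\alpha$ is small.

\paragraph{Limitations.}
Like the original, Theorem~\ref{thm:main} concerns exact losses and is useful
only when $\eclass$ and $\eregret$ are small. We do not revisit the regression
and concentration estimates that \cite{Ross14} adds for finite samples, or its
separate theorem on policy iteration.

\paragraph{Future Work.}
Our proof uses coins that are independent of the trajectory. An expert who
intervenes precisely when the learner is heading for trouble may hide that
trouble completely. It would be useful to know which state-dependent
intervention rules admit an inequality like \eqref{eq:key}.

\newpage
\section*{Appendix: Proofs}

\subsection*{Analysis of \aggrevate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and consider the following function of the states $s_1,\dots,s_T$:
\[
G=\sum_{t=1}^T\Bigl[Q^*_{T-t+1}(s_t,\hat\pi_i)
   -\min_aQ^*_{T-t+1}(s_t,a)\Bigr]\ \ge\ 0 .
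\]
With probability $w_i$ the first $T-1$ coins of $\pi_i$ all select the
learner, and in that case $s_1,\dots,s_T$ are distributed as under
$\hat\pi_i$. Dropping the other runs, and then using the definition of $Q^*$
and $\min_aQ^*\le V^*$, we get
\begin{align*}
Tr_i=\E_{\pi_i}G\ \ge\ w_i\,\E_{\hat\pi_i}G
&\ \ge\ w_i\,\E_{\hat\pi_i}\sum_{t=1}^T
  \Bigl[C(s_t,a_t)+V^*_{T-t}(s_{t+1})-V^*_{T-t+1}(s_t)\Bigr]\\
&\ =\ w_i\,[J(\hat\pi_i)-J(\pi^*)],
\end{align*}
because the values telescope to $-V^*_T(s_1)$. This is \eqref{eq:key}. Hence
$\Delta_i\le Tr_i+(1-w_i)\Delta_{\max}$, and averaging with \eqref{eq:avg}
gives
\[
J(\overline\pi)-J(\pi^*)\le
T[\eclass+\eregret]+\frac{\Delta_{\max}}{N}\sum_{i=1}^N(1-w_i).
\]
Put $b_i=(1-\alpha)^{i-1}\ge\beta_i$. Then
$1-w_i\le1-(1-b_i)^{T-1}=\sum_{t=1}^{T-1}b_i(1-b_i)^{t-1}$ and
$\alpha b_i=b_i-b_{i+1}$, so
\begin{equation}\label{eq:sum}
\alpha\sum_{i=1}^N(1-w_i)
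\le\sum_{t=1}^{T-1}\sum_{i=1}^N(b_i-b_{i+1})(1-b_i)^{t-1}
\le\sum_{t=1}^{T-1}\int_0^1(1-x)^{t-1}\,dx=H_{T-1},
\end{equation}
each inner sum being a lower Riemann sum on $[b_{N+1},1]$. This proves the
bound. The limit follows since $\Delta_{\max}\le T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
Let $\Delta=\min_i\Delta_i=J(\hat\pi)-J(\pi^*)$. If $\Delta\le0$, the claim
holds because \eqref{eq:avg} is non-negative. Otherwise \eqref{eq:sum},
\eqref{eq:key} and \eqref{eq:avg} give
\[
\Bigl(N-\frac{H_{T-1}}{\alpha}\Bigr)\Delta
\le\sum_{i=1}^Nw_i\Delta_i\le NT[\eclass+\eregret].\qedhere
\]
\end{proof}

\subsection*{Analysis of the Corridor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The expert never pays, so $V^*_k=0$, $Q^*_k=C$ and $\min_aQ^*_k=0$. The
learner pays $T-L$, so $\Delta_i=T-L$ for all $i$. Under $\pi_i$, the state at
time $t$ is $t$ with probability $(1-\beta_i)^{t-1}$ and is the exit
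otherwise. Therefore
\[
Tr_i=\sum_{t=L+1}^T(1-\beta_i)^{t-1}\le(T-L)(1-\beta_i)^L .
\]
For $L=T-1$ the sum equals $w_i=w_i\Delta_i$, which is equality in
\eqref{eq:key}. For any $L$, \eqref{eq:avg} gives
\[
J(\overline\pi)-J(\pi^*)-T[\eclass+\eregret]\ge\frac{\Delta_{\max}}{N}S_N,
\qquad S_N=\sum_{i=1}^N\bigl[1-(1-\beta_i)^L\bigr].
\]
Now let $\beta_i=(1-\alpha)^{i-1}$. The first term of $S_N$ is $1$, and
$\beta_i=\frac{1-\alpha}{\alpha}(\beta_{i-1}-\beta_i)$ for $i\ge2$. This time
we obtain upper Riemann sums:
\begin{align*}
S_N&=1+\frac{1-\alpha}{\alpha}\sum_{t=1}^L\sum_{i=2}^N
      (\beta_{i-1}-\beta_i)(1-\beta_i)^{t-1}\\
&\ge1+\frac{1-\alpha}{\alpha}\sum_{t=1}^L\int_{\beta_N}^1(1-x)^{t-1}\,dx .
\end{align*}
The last expression tends to $1+(1-\alpha)H_L/\alpha$ as $N\to\infty$. Thus
$S_N\ge(1-\alpha)H_L/\alpha$ for all sufficiently large $N$.
\end{proof}

\end{document}
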